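# QMC Sampling from Separately Sorted Datasets: a Dimension-free Rate and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies quasi-Monte Carlo sampling from $q$ independent empirical datasets, when each dataset is sorted on its own and a point set selects positions in the sorted lists. We give a sort and an explicit digital net whose equal-weight estimate is unbiased and has root mean square selection error $O(n^{-(q+1)/(2q)})$. This holds for arbitrary datasets of size $N\ge n$, in any dimension, and for integrands in a tensor product of reproducing kernel Hilbert spaces with bounded kernels. In the worst case over such kernels, the exponent cannot be improved by any point set when $q=2$, nor by any balanced point set (such as a digital net in base 2) for any $q$. More precisely, let $N$ be polynomial in $n$, and suppose that integrands involving $k$ datasets have mean square error $O(n^{-1-\gamma_k})$. Then a balanced point set must have $\gamma_1+\dots+\gamma_q\le1$, and for $N\ge n^2$ every such nonincreasing, nonnegative sequence is attained. For box indicators and uniform data in dimension $d$, the same limit holds up to $O(d^{-1/2})$. Without balance, the best worst-case exponent still tends to the Monte Carlo value $1/2$ as $q$ grows.

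## 1 Introduction

Let $X_1,\dots,X_q$ be independent scalar random variables with distribution functions $F_1,\dots,F_q$, and let $\mu=\mathbb E[f(X_1,\dots,X_q)]$. The MC (Monte Carlo) estimate of $\mu$ from $n$ samples has error $O(n^{-1/2})$. The QMC (quasi-Monte Carlo) estimate

$$\frac1n\sum_{i=1}^n f\big(F_1^{-1}(U_{i1}),\dots,F_q^{-1}(U_{iq})\big)$$

uses low discrepancy points $U_i\in(0,1)^q$, and has error $O((\log n)^q/n)$ when $f$ has bounded Hardy–Krause variation [10]. Each input is transformed without reference to the others, and this costs nothing in the rate.

Xie, Giles and He [13] carried this idea over to a multi-dimensional input known only through a dataset, such as MCMC output. They sort the dataset, by recursive bisection or along a Hilbert curve, and convert each QMC point into a position in the sorted list. For the Hilbert sort, Lipschitz integrands and a density bounded below on a $d$-dimensional box, they prove that the mean square selection error is $O(n^{-1-2/d})$. The medical application behind their work feeds several independent datasets into one integrand, a case which their analysis does not cover.

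How accurate can this approach be for several datasets, if both the sorts and the point set may be chosen freely? In particular, can a sort replace $F_j^{-1}$ in many dimensions and keep the QMC rate?

We show that in general it cannot, and we measure what is lost. Write the worst-case mean square error for integrands involving $k$ datasets as $n^{-1-\gamma_k}$, so that $\gamma_k$ is the gain over MC. Scalar inputs allow $\gamma_k=1$ for every $k$, up to logarithms. For general datasets and bounded kernels, with $N$ polynomial in $n$ and a point set which uses its selected positions about equally often, the gains obey

$$\gamma_1+\gamma_2+\dots+\gamma_q\le1. \tag{1}$$

Our construction attains every nonincreasing, nonnegative sequence satisfying (1) as a bound on the selection error. Equal shares give the root mean square rates $n^{-3/4}$, $n^{-2/3}$, $n^{-5/8}$ for two, three and four datasets.

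The closest earlier methods are of three kinds.

- Owen's Latin supercube sampling [11] joins separately constructed QMC rules in random order. It leaves interactions at the MC rate, which corresponds to $\gamma=(1,0,\dots,0)$.
- Scrambled geometric nets [4] also improve interactions, but their exponent tends to that of MC as the dimension of the factors grows.
- The transference principle [1, 3] and kernel thinning [7] give error close to $1/n$ for general measures. For a product measure they process all of the factors jointly.

Our sort is the recursive halving of [3, 7], and our net combines Bush's polynomial orthogonal arrays [5]. Kuperberg [9] used orthogonal arrays to thin product rules while preserving their polynomial degree. To our knowledge, the rate $n^{-(q+1)/(2q)}$, the trade-off (1) and the lower bounds are new.

Section 2 describes the method and bounds its error. Section 3 proves the lower bounds, using three lemmas from the Appendix, and Section 4 concludes.

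## 2 QMC Sampling from Several Datasets

We have $q\ge2$ datasets, each of $N=2^M$ points, and we write $[q]=\{1,\dots,q\}$. A *point set* is a list of $n\le N$ index vectors $a_i=(a_{i1},\dots,a_{iq})\in\{0,\dots,N-1\}^q$, chosen independently of the data. A *sort* of dataset $j$ is a rearrangement $Y_{j,0},\dots,Y_{j,N-1}$ of it. The sort may depend on that dataset, on the point set and on random numbers, but not on the other datasets. The estimate is

$$\hat\mu_n=\frac1n\sum_{i=1}^n f(Y_{1,a_{i1}},\dots,Y_{q,a_{iq}}).$$

Using either method of [13] for each dataset gives an estimate of this form. We write $\hat\mu_N$ for the average of $f$ over all $N^q$ combinations of data points, and call $\hat\mu_n-\hat\mu_N$ the selection error.

For each $j$, let $\varphi_j$ map the data points into a Hilbert space, with $\|\varphi_j\|\le1$. Equivalently, $\langle\varphi_j(x),\varphi_j(x')\rangle$ is a reproducing kernel bounded by 1. We consider integrands which involve the datasets in a set $u\subset[q]$ and have the form

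$$f(x)=\Big\langle F,\ \bigotimes_{j\in u}\varphi_j(x_j)\Big\rangle . \tag{2}$$

These are the members of the tensor product space, and $\|F\|$ bounds their norm.

### 2.1 Sorting by Balanced Halving

Recursive bisection places similar points in the same half. We do the opposite, and make each half resemble the whole. The index $j$ is omitted in this subsection.

Given vectors $v_i$ of norm at most 1, the Gram–Schmidt walk [2] produces random signs $z_i$ in polynomial time. By [8], they satisfy

$$\mathbb E\Big[\big\langle h,\textstyle\sum_i z_iv_i\big\rangle^2\Big]\le\|h\|^2\quad\text{for all }h. \tag{3}$$

Multiplying all of the signs by one further fair sign makes their law symmetric.

Group the dataset into pairs $(x_i,x_i')$ and take $v_i=(\varphi(x_i)-\varphi(x_i'))/2$. If $z_i=1$, put $x_i$ in the first half and $x_i'$ in the second, and otherwise do the reverse. Repeat this within each half, with fresh random numbers, until single points remain. Each position of the sorted list is then uniformly distributed over the dataset. The sort depends on neither $n$ nor $q$.

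Let $\bar\varphi$ be the dataset average of $\varphi$. For a dyadic block $I$ of positions, put $S_I=\sum_{a\in I}(\varphi(Y_a)-\bar\varphi)$. Summing over all blocks of any one length, we have

$$\mathbb E\Big[\Big(\sum_I\langle h_I,S_I\rangle\Big)^2\Big]\le2\sum_I\|h_I\|^2\quad\text{for all vectors }h_I. \tag{4}$$

This is trivial for the whole list, where $S_I=0$. The halves $I_0,I_1$ of a block $I$ have sums $S_I/2\pm W_I$, where $W_I=\sum_iz_iv_i$. Given the earlier levels, the $W_I$ are independent and centred. By induction and (3), the left side of (4) at the next level is therefore at most

$$\sum_I\Big(\tfrac12\|h_{I_0}+h_{I_1}\|^2+\|h_{I_0}-h_{I_1}\|^2\Big)\le2\sum_I\big(\|h_{I_0}\|^2+\|h_{I_1}\|^2\big),$$

which proves (4).

### 2.2 Choice of the QMC Points

Choose powers of two $B_1,\dots,B_q$ with $n=\prod_tB_t^{\,t}$. For $t\ge2$ we require $B_t=1$ or $B_t\ge q$, and in the second case we fix distinct elements $\omega_{t,1},\dots,\omega_{t,q}$ of the field with $B_t$ elements.

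There is one point for each choice of polynomials $(P_1,\dots,P_q)$, where $P_t$ has degree less than $t$ over the field with $B_t$ elements. Its $j$-th index has the digits

$$P_1,\quad P_2(\omega_{2,j}),\quad\dots,\quad P_q(\omega_{q,j}),$$

most significant first. The $t$-th digit is written with $\log_2B_t$ bits, and is omitted if $B_t=1$. The construction is linear over $\mathbb F_2$, so it is a digital net in base 2. It uses the first $\prod_tB_t\le n$ positions of each list.

For example, with $q=2$, $B_1=4$ and $B_2=2$, the 16 points form four $2\times2$ grids along the diagonal of $\{0,\dots,7\}^2$.

### 2.3 Error Analysis

The case $q=2$ shows the mechanism. The point set consists of $B_1$ square grids of side $B_2$. By (4), the main effects have variance $O((B_1B_2)^{-2})$. On each grid the interaction is a product of two block sums, so its variance is $O(B_1^{-1}B_2^{-4})$. With $B_1=n^{1/2}$ and $B_2=n^{1/4}$, both are $O(n^{-3/2})$. The general result is as follows.

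**Theorem 1.** *Let $\gamma_1\ge\dots\ge\gamma_q\ge0$ satisfy (1), and let $n\le N$ be a power of two. There is a choice of $B_1,\dots,B_q$, depending only on $n$ and $\gamma$, with the following property. For all datasets, sorted independently as in Section 2.1, $\hat\mu_n$ is an unbiased estimate of $\hat\mu_N$, and every integrand (2) with $|u|=k$ satisfies*

$$\mathbb E[(\hat\mu_n-\hat\mu_N)^2]\le C_q\|F\|^2\,n^{-1-\gamma_k}.$$

*The constant $C_q$ depends only on $q$. In particular, the choice $\gamma_k=1/q$ gives $C_q\|F\|^2n^{-1-1/q}$ for every $u$.*

*Proof.* Unbiasedness holds because the sorts are independent and each position is uniformly distributed.

First consider a centred integrand $\langle F,\bigotimes_{j\in u}(\varphi_j-\bar\varphi_j)\rangle$ with $|u|=k$. Put

$$n_k=\prod_{t<k}B_t^{\,t},\qquad D_k=\prod_{t\ge k}B_t .$$

For $t\ge k$, the values of $P_t$ at the $k$ nodes of $u$ run uniformly over all possibilities. For $t<k$, they determine $P_t$. The projection of the point set onto $u$ therefore consists of $n_k$ distinct products of dyadic blocks of length $D_k$, with all points repeated equally often. Hence

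$$\hat\mu_n=\frac1{n_kD_k^k}\sum_{(I_j)}\Big\langle F,\bigotimes_{j\in u}S_{j,I_j}\Big\rangle ,$$

where the sum is over these $n_k$ products. By (4), the family $(S_{j,I})_I$ has covariance operator of norm at most 2. The families are independent, so their tensor product has covariance operator of norm at most $2^k$. This gives

$$\mathbb E[\hat\mu_n^2]\le\frac{2^k\|F\|^2}{n_kD_k^{2k}}. \tag{5}$$

We now choose the $B_t$. By increasing $\gamma_1$ we may assume equality in (1). Put

$$h_k=\frac{k+\gamma_1+\dots+\gamma_k}{k+1},\qquad p_k=h_k-h_{k-1}\quad(1\le k\le q),$$

with $h_0=0$ and $p_{q+1}=0$. Then $h_q=1$ and $h_k+kp_k=1+\gamma_k$. The identity $(k+1)p_k=1+\gamma_k-h_{k-1}$ shows that the $p_k$ are nonnegative and nonincreasing. Thus $\nu_t=p_t-p_{t+1}\ge0$, and $\sum_t\nu_t\min(t,k)=h_k$.

For $t\ge2$, let $B_t$ be the largest power of two not exceeding $n^{\nu_t}$, replaced by 1 if it is less than $q$. Put $B_1=n/\prod_{t\ge2}B_t^{\,t}$. Then $B_t\ge n^{\nu_t}/(2q)$ for all $t$, so for some $c_q>0$

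$$n_kD_k^{2k}=D_k^k\prod_tB_t^{\min(t,k)}\ge c_q\,n^{h_k+kp_k}=c_q\,n^{1+\gamma_k}.$$

Finally, substitute $\varphi_j=\bar\varphi_j+(\varphi_j-\bar\varphi_j)$ in (2). This writes $f-\hat\mu_N$ as a sum of centred integrands, one for each nonempty $v\subset u$, whose coefficients have norm at most $\|F\|$. Apply (5) to each of them and use $\gamma_{|v|}\ge\gamma_k$. $\square$

The classical QMC integrands are covered up to logarithms. Suppose the data lie in $[0,1]^d$, and replace each coordinate by its rank in the dataset. Each point lies in $(M+1)^d$ dyadic boxes of ranks. Let $\varphi_j$ be the vector of indicators of all such boxes, divided by $(M+1)^{d/2}$.

On the dataset, a box $[0,z]$ is a disjoint union of at most $(M+1)^d$ dyadic boxes, so its indicator has norm at most $(M+1)^d$. On the grid generated by the data, summation by parts writes $f-f(1,\dots,1)$ as a combination of indicators of boxes $[0,z]\subset[0,1]^{qd}$. The absolute values of the coefficients sum to at most the Hardy–Krause variation $V_{\rm HK}(f)$. As a result, with $\gamma_k=1/q$,

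$$\mathbb E[(\hat\mu_n-\hat\mu_N)^2]\le C_q(M+1)^{2qd}\,V_{\rm HK}(f)^2\,n^{-1-1/q}. \tag{6}$$

Now suppose that the datasets are independent iid samples. Then $\hat\mu_N$ has variance at most $\|F\|^2/N$, and unbiasedness gives

$$\mathbb E[(\hat\mu_n-\mu)^2]\le\|F\|^2\big(C_q\,n^{-1-\gamma_k}+N^{-1}\big). \tag{7}$$

With $\gamma_k=1/q$, the two terms are comparable at $n^*=O(N^{q/(q+1)})$.

For comparison, one could form $N$ tuples from the datasets and halve them jointly, using $\bigotimes_j\varphi_j$. By (4) this gives $n^*=O(N^{1/2})$, as in [3, 7]. The next section shows that separate sorts cannot close this gap.

## 3 Lower Bounds for Separate Sorting

The datasets are now independent iid samples, and $N\ge4$. The point set and the sorts are arbitrary, subject to the rules at the start of Section 2. They may share random numbers, and the estimate need not be unbiased. We use two test problems, each with a random function $g$ of mean zero.

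- **Problem A.** A data point is a sequence $x=(x_1,x_2,\dots)$ of independent fair signs. Let $\sigma_r^2$ be proportional to $1/(r\log^2(r+1))$, with $\sum_r\sigma_r^2=1$, and put $\varphi(x)=(\sigma_rx_r)_r$. We take $g(x)=\sigma_rx_r$, where $r$ is drawn with probability $\sigma_r^2$.
- **Problem B.** A data point is uniform on $[0,1]^d$. We take $g(x)=1\{x_r\le t\}-t$, where $r\in[d]$ and $t\in[0,1]$ are uniform.

For nonempty $u\subset[q]$, let $f_u=\prod_{j\in u}g_j(x_j)$, where the $g_j$ are independent copies of $g$. Then $\mu=0$. In Problem A, $f_u$ has the form (2) with $\|F\|=1$. In Problem B, its variation is bounded in terms of $q$.

Let $V_u$ be the mean square error $\mathbb E[\hat\mu_n^2]$ for $f_u$, averaged over the $g_j$, and let $V_k=\max_{|u|=k}V_u$. A lower bound on $V_k$ is thus also a lower bound on the worst-case error over fixed integrands.

In the proofs we condition on the point set and on all random numbers used by the sorts. Each conditional bound concerns a sum or a weighted geometric mean of the $V_u$, so it passes to expectations by linearity or by Hölder's inequality.

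Let $T$ be the empirical distribution of the point set, and $T_u$ its marginal on the coordinates in $u$. For positions $a,b$ used in coordinate $j$, put $\Sigma_j(a,b)=\mathbb E[g(Y_{j,a})g(Y_{j,b})]$. The sorted datasets are conditionally independent, so

$$V_u=\Big\langle T_u,\Big(\bigotimes_{j\in u}\Sigma_j\Big)T_u\Big\rangle . \tag{8}$$

### 3.1 Balanced Point Sets

Suppose that coordinate $j$ of the point set takes $K_j$ distinct values. We call the point set *$\kappa$-balanced* if, for every $j$, no value occurs more than $\kappa n/K_j$ times. A digital net in base 2 is 1-balanced when positions are read from its leading digits, as in [13]. This remains true after a digital shift or scrambling.

**Theorem 2.** *Suppose the point set is $\kappa$-balanced. In Problem A, put $\Gamma=(\log N)^6$. In Problem B, assume $d\ge8q\kappa$ and put $\Gamma=N^{3/J}$, where $J=\lfloor\sqrt{d/(8q\kappa)}\rfloor$. Then for all sorts and all $1\le s\le q$,*

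$$\prod_{k=1}^s(nV_k)\ \ge\ \frac{c}{n\,\Gamma^{s(s+1)/2}}, \tag{9}$$

*where $c>0$ depends only on $q$, $\kappa$ and, in Problem B, $d$.*

*Proof.* Apply Lemma 1 or Lemma 2 from the Appendix with $\theta=1/(2q\kappa)$. All but $\theta K_j$ of the diagonal entries of $\Sigma_j^{-1}$ are at most $\Gamma'=C\Gamma$. Call the corresponding positions good. The other positions have mass at most $1/(2q)$ under $T_{\{j\}}$.

Let $t_u$ be the restriction of $T_u$ to vectors of good positions, and put $\rho_u=\|t_u\|_2^2$, with $t_\emptyset=\rho_\emptyset=1$. Since $t_u$ has mass at least $1/2$ on at most $n$ points, $\rho_u\ge1/(4n)$.

Let $\Lambda_j$ be the inverse of the principal submatrix of $\Sigma_j^{-1}$ on the good positions. This is a Schur complement of $\Sigma_j$, so $\Sigma_j\succeq\Lambda_j\oplus0$. By (8),

$$V_u\ge\Big\langle t_u,\Big(\bigotimes_{j\in u}\Lambda_j\Big)t_u\Big\rangle .$$

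Fix $u$ with $|u|=k$. For $j\in u$, put

$$\lambda_j=\frac{\rho_u}{2q\Gamma'\rho_{u\setminus j}},$$

and let $\Pi_j$ project onto the eigenvectors of $\Lambda_j$ with eigenvalue below $\lambda_j$. Then $0\preceq\Pi_j\preceq\lambda_j\Lambda_j^{-1}$, so every entry of $\Pi_j$ is at most $\lambda_j\Gamma'$ in absolute value. Let $\Pi_j$ act on coordinate $j$ of $t_u$, and let $y$ denote the other coordinates. Because $t_u$ is nonnegative and $\sum_at_u(a,y)\le t_{u\setminus j}(y)$,

$$\|\Pi_jt_u\|_2^2\le\lambda_j\Gamma'\sum_y\Big(\sum_at_u(a,y)\Big)^2\le\lambda_j\Gamma'\rho_{u\setminus j}=\frac{\rho_u}{2q}.$$

These projections commute, so $\|\bigotimes_j(I-\Pi_j)t_u\|_2^2\ge\rho_u/2$. Since $\Lambda_j\succeq\lambda_j(I-\Pi_j)$, we obtain

$$V_u\ge\frac{\rho_u}2\prod_{j\in u}\lambda_j=\frac1{2(2q\Gamma')^k}\,\frac{\rho_u^{\,k+1}}{\prod_{j\in u}\rho_{u\setminus j}} .$$

Let $r_k$ be the geometric mean of the $\rho_u$ with $|u|=k$. The geometric mean of the $V_u$ with $|u|=k$ is then at least $\frac12(2q\Gamma')^{-k}r_k^{k+1}/r_{k-1}^k$. The product of the ratios $r_k^{k+1}/r_{k-1}^k$ over $k=1,\dots,s$ telescopes to $r_s^{s+1}\ge(4n)^{-(s+1)}$. This proves (9). $\square$

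Suppose that $q$ and $\kappa$ are fixed, $N\le n^{C}$ for a fixed $C$, and $V_k=O(n^{-1-\gamma_k})$. Then (9) gives (1) in Problem A, and $\sum_k\gamma_k\le1+O(d^{-1/2})$ in Problem B.

When $N\ge n^2$, the bound (7) attains every nonincreasing, nonnegative sequence satisfying (1) in Problem A. The dyadic features of Section 2.3 do the same in Problem B, up to logarithms. In particular, the exponent $1+1/q$ is optimal among balanced point sets, and in Problem A so is $n^*=N^{q/(q+1)}$, up to logarithms.

### 3.2 Arbitrary Point Sets

Without balance, lightly used positions might be chosen to cancel the errors made at heavily used ones. The next theorem limits this effect. We write $x\gtrsim y$ if $x\ge c\,y/(\log N)^{C}$, with positive constants depending only on $q$.

**Theorem 3.** *In Problem A, every point set and all sorts satisfy*

$$V_1V_2\gtrsim n^{-3}\qquad\text{and}\qquad\max_kV_k\gtrsim n^{-1-\varepsilon_q},$$

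*where $\varepsilon_q=1/((q+1)^\beta-1)$ and $\beta=\log_2(3/2)$.*

*Proof.* To each point $a$ of the point set, attach the integers $\lfloor-\log_2T_w(a_w)\rfloor$ for $w\subset[q]$. This list takes at most $L=(1+\log_2n)^{2^q}$ values. Hence there are a set $\mathcal C$ with $T(\mathcal C)\ge1/L$ and a function $h$ such that

$$2^{-h(w)-1}<T_w(a_w)\le2^{-h(w)}\qquad(a\in\mathcal C,\ w\subset[q]).$$

The function $h$ is nondecreasing, with $h(\emptyset)=0$ and $h([q])\le\log_2n$.

Fix a nonempty $u$ and put $\Delta(w)=h(u)-h(u\setminus w)$. Suppose that numbers $\delta_j\in[0,\log_2n]$ satisfy

$$\Delta(w)\le\sum_{j\in w}\delta_j\quad\text{for all }w\subset u\text{ with }|w|\le\lceil|u|/2\rceil. \tag{10}$$

We first show that

$$V_u\gtrsim2^{-h(u)-\sum_{j\in u}\delta_j}. \tag{11}$$

For $j\in u$, let $A_j$ be the set of positions occurring in coordinate $j$ of $\mathcal C$. Apply Lemma 3 to $A_j$ with

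$$\theta=\frac1{4qL},\qquad m_j=\Big\lceil\frac{64\,(2^{q+3}L)^2\,2^{\delta_j}\log N}{\theta}\Big\rceil .$$

This gives sets $A_j'$, variables $y_{j,b}$ and $\xi_{j,a}$ which are independent for different $j$, and matrices $R_j$. Every column of $R_j$ has norm at most $2^{-\delta_j/2}/(2^{q+3}L)$.

There are at most $2^{h(\{j\})+1}$ positions in $A_j$, each of mass at most $2^{-h(\{j\})}$, so $A_j\setminus A_j'$ has mass at most $2\theta$. Let $\mathcal D$ consist of the projections $a_u$ of those $a\in\mathcal C$ with $a_j\in A_j'$ for all $j\in u$. Then $T_u(\mathcal D)\ge1/(2L)$ and $|\mathcal D|\le2^{h(u)+1}$. Define

$$W=\sum_bT_u(b)\prod_{j\in u}y_{j,b_j},\qquad\Xi=\sum_{a\in\mathcal D}\prod_{j\in u}\xi_{j,a_j}.$$

By orthogonality, $\mathbb E[\Xi^2]\le2^q|\mathcal D|$. Also,

$$\mathbb E[\Xi W]=T_u(\mathcal D)+\sum_{\emptyset\ne v\subset u}\ \sum_bT_u(b)\sum_{\substack{a\in\mathcal D\\a_{u\setminus v}=b_{u\setminus v}}}\ \prod_{j\in v}R_j(a_j,b_j).$$

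Split $v$ into parts $v_1,v_2$ of size at most $\lceil|u|/2\rceil$, one of which may be empty. The innermost sum is the bilinear form of a 0–1 matrix, with rows indexed by $a_{v_1}$ and columns by $a_{v_2}$, evaluated at two tensor products of columns of the $R_j$.

The ones in a given row are points of $\mathcal D$ which agree on $u\setminus v_2$. Each has mass above $2^{-h(u)-1}$, and together they have mass at most $2^{-h(u\setminus v_2)}$. A row therefore contains at most $2^{\Delta(v_2)+1}$ ones, and likewise a column contains at most $2^{\Delta(v_1)+1}$. By the Schur test and (10), the matrix has norm at most $2\prod_{j\in v}2^{\delta_j/2}$.

Each innermost sum is thus at most $1/(2^{q+2}L)$ in absolute value, and so $\mathbb E[\Xi W]\ge1/(4L)$. The Cauchy–Schwarz inequality gives $\mathbb E[W^2]\gtrsim2^{-h(u)}$. By (8) and by (13) in the Appendix, $V_u\ge\mathbb E[W^2]\prod_{j\in u}m_j\sigma_{m_j}^4$. This proves (11).

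For the first assertion, take $\delta_j=\Delta(\{j\})$ with $u=\{1\}$, $\{2\}$ and $\{1,2\}$ in turn. Then

$$V_{\{j\}}\gtrsim2^{-2h(\{j\})},\qquad V_{\{1,2\}}\gtrsim2^{-3h(\{1,2\})+h(\{1\})+h(\{2\})},$$

and hence $(V_{\{1\}}V_{\{2\}})^{1/2}V_{\{1,2\}}\gtrsim n^{-3}$.

For the second assertion, put $H=(1+\varepsilon_q)\log_2n$ and $\psi(k)=H(1-(k+1)^{-\beta})$. This function is concave, with $\psi(0)=0$ and $\psi(q)=\log_2n$. Choose $u$ to minimise $h(u)-\psi(|u|)$. We may take $u$ nonempty, because the value at $[q]$ is at most the value 0 at $\emptyset$.

With $k=|u|$, minimality gives $h(u)\le\psi(k)$ and $\Delta(w)\le\psi(k)-\psi(k-|w|)$. By concavity, (10) holds with $\delta_j=(\psi(k)-\psi(\lfloor k/2\rfloor))/\lceil k/2\rceil$. Therefore

$$h(u)+\sum_{j\in u}\delta_j\le3\psi(k)-2\psi(\lfloor k/2\rfloor)\le H,$$

where the last step uses $\lfloor k/2\rfloor+1\ge(k+1)/2$ and $2^{1+\beta}=3$. By (11), $\sum_uV_u\gtrsim n^{-1-\varepsilon_q}$. $\square$

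As a result, the root mean square rate $n^{-3/4}$ for two datasets is optimal, up to logarithms, among all point sets and all sorts. For general $q$, the best gain that can be guaranteed for all integrands (2) lies between $1/q$ and $\min(1/2,\varepsilon_q)$, and so it tends to zero.

## 4 Conclusions

Sorting each dataset once, and reading positions from a digital net, gives root mean square selection error $O(n^{-(q+1)/(2q)})$ for bounded tensor product kernels, with no assumption on the data. For such kernels this exponent is optimal among all point sets when $q=2$, and among balanced point sets for every $q$. With a balanced point set, the gains at the different orders of interaction must share a total of one. Joint processing of the datasets is not subject to this restriction.

Three questions remain open. For $q\ge3$ we have not determined whether unbalanced point sets can exceed the exponent $(q+1)/(2q)$. In Problem B our lower bound is sharp only as $d\to\infty$, and geometric sorts such as those of [13] may be preferable when $d$ is small. Finally, the lower bounds concern equal weights and rearrangements of the data. They do not cover signed weights, or schemes in which the data determine which evaluations share a data point.

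## Appendix

Here we fix one iid dataset, one deterministic sort, and a set $A$ of $K$ positions. We write $\Sigma(a,b)=\mathbb E[g(Y_a)g(Y_b)]$ for $a,b\in A$. The tuple $Y_A$ is one of at most $N^K$ ordered selections of distinct data points. Hence, for every $\Psi\ge0$,

$$\mathbb E[\Psi(Y_A)]\le N^K\,\mathbb E_0[\Psi], \tag{12}$$

where $\mathbb E_0$ denotes expectation for $K$ independent points.

In Problem A, fix $m\ge1$ and retain only the first $m$ signs of each point. Let $r$ be uniform on $[m]$, and put $y_a=Y_{a,r}$ and $C_m=\mathbb E[yy^{\mathsf T}]$. Since $\sigma_r$ is decreasing,

$$\Sigma\succeq m\sigma_m^4\,C_m,\qquad m\sigma_m^4\ge\frac{c}{m\log^4(m+1)}. \tag{13}$$

For any set $E$ of positions, let $\mathrm{KL}(E)$ be the relative entropy of $Y_E$ with respect to independent fair signs. For $b\notin E$, put $e(b|E)=\mathbb E\big[(\mathbb E[y_b\mid r,Y_E])^2\big]$. From (12), the chain rule, and Pinsker's inequality applied to each sign,

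$$0\le\mathrm{KL}(E)\le|E|\log N,\qquad\mathrm{KL}(E\cup\{b\})-\mathrm{KL}(E)\ge\frac m2\,e(b|E). \tag{14}$$

**Lemma 1.** *In Problem A, $\Sigma$ is invertible. For $0<\theta\le1$, all but $\theta K$ of the diagonal entries of $\Sigma^{-1}$ are at most $C\theta^{-1}(\log N)^6$, where $C$ is an absolute constant.*

*Proof.* Let $\pi_a$ be the conditional expectation of $y_a$ given $r$ and the points at earlier positions of $A$, and put $e_a=\mathbb E[\pi_a^2]$. By (14), $\sum_ae_a\le2K\log N/m$.

The differences $y_a-\pi_a$ are orthogonal, with second moments $1-e_a$. The inequality $(s+t)^2\ge s^2/2-t^2$ therefore gives

$$C_m\succeq\tfrac12I-\Big(\tfrac12\operatorname{diag}(e_a)+\mathbb E[\pi\pi^{\mathsf T}]\Big).$$

The matrix in brackets is positive semidefinite, with trace at most $3K\log N/m$. So $C_m$ has at most $12K\log N/m$ eigenvalues below $1/4$.

For $1\le i\le K$, take $m=\lfloor12K\log N/i\rfloor+1$. By (13), the $i$-th smallest eigenvalue of $\Sigma$ is at least $ci/(K\log^5N)$. Thus $\operatorname{tr}\Sigma^{-1}\le CK\log^6N$, and Markov's inequality completes the proof. $\square$

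The next lemma uses the following form of the Brascamp–Lieb inequality [6, Theorem 1(i)]. Let $\zeta_1,\dots,\zeta_l$ be centred, jointly Gaussian vectors whose joint covariance matrix is at most $p$ times its block diagonal part. Then $\mathbb E\prod_i\Psi_i(\zeta_i)\le\prod_i\|\Psi_i(\zeta_i)\|_p$ for all nonnegative functions $\Psi_i$.

**Lemma 2.** *In Problem B, $\Sigma$ is invertible. Let $0<\theta\le1$ and $\theta d\ge4$, and put $J=\lfloor\sqrt{\theta d}/2\rfloor$. Then all but $\theta K$ of the diagonal entries of $\Sigma^{-1}$ are at most $C(\theta,d)N^{3/J}$.*

*Proof.* The coordinates of the data are almost surely distinct. A nontrivial combination of the functions $t\mapsto1\{Y_{a,r}\le t\}-t$ therefore has a jump, so $\Sigma$ is invertible.

We first bound $\operatorname{tr}(\Omega\Sigma)$ from below for a positive semidefinite matrix $\Omega$. Suppose that a set $A_0\subset A$, a number $p\ge1$ and an integer $m\ge2$ satisfy

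$$\Omega[A_0]\preceq p\operatorname{diag}(\Omega_{aa})_{a\in A_0},\qquad\Omega_{aa}\ge\log m\quad(a\in A_0), \tag{15}$$

where $\Omega[A_0]$ is the principal submatrix on $A_0$.

Cut the circle $[0,1)$ into $m$ equal arcs $I_1,\dots,I_m$, with a uniformly random offset. Put

$$z_{r,s}(a)=1\{Y_{a,r}\in I_s\}-\frac1m,\qquad Z_r=\frac12\sum_{s=1}^m\langle z_{r,s},\Omega z_{r,s}\rangle,\qquad Z=\sum_{r=1}^dZ_r .$$

The function $1_{I_s}-1/m$ is the difference of two threshold functions $1\{x\le t\}-t$, each with a uniformly distributed threshold. Hence $\mathbb E[Z]\le2md\operatorname{tr}(\Omega\Sigma)$.

Let $\zeta_1,\dots,\zeta_m$ be independent $N(0,\Omega)$ vectors, so that $e^{-Z_r}=\mathbb E_\zeta\exp(\mathrm i\sum_s\langle\zeta_s,z_{r,s}\rangle)$. Averaging over independent uniform points gives

$$\mathbb E_0[e^{-Z_r}]\le\mathbb E_\zeta\prod_{a\in A_0}\Big|\frac1m\sum_{s=1}^me^{\mathrm i\zeta_{s,a}}\Big|\le\Big(C_0\sqrt{p/m}\Big)^{|A_0|},$$

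with an absolute constant $C_0\ge1$. In the first step we dropped a phase and the factors with $a\notin A_0$, all of modulus at most 1. In the second we applied the Brascamp–Lieb inequality to the vectors $(\zeta_{s,a})_s$, using (15). Each average has mean $e^{-\Omega_{aa}/2}\le m^{-1/2}$, so its $L^p$ norm is at most $C_0\sqrt{p/m}$ by Hoeffding's inequality.

The $Z_r$ are independent under $\mathbb E_0$ once the offset is fixed. Combining $\mathbb E[Z]\ge-\log\mathbb E[e^{-Z}]$ with (12), we obtain

$$2m\operatorname{tr}(\Omega\Sigma)\ge\frac{|A_0|}2\log\frac m{C_0^2p}-\frac{K\log N}d. \tag{16}$$

Now put $G=\Sigma^{-1}$, and suppose that more than $\theta K$ of its diagonal entries exceed a number $\Gamma$. Let $D=\operatorname{diag}(G_{aa}^{1/2})$ and $H=D^{-1}GD^{-1}$. The matrix $H$ has unit diagonal, so its eigenvalues are at most $K\le N$.

Put $R=(4N)^{1/J}$. For $\tau=R^i/2$ with $0\le i<J$, let $Q_\tau$ be the spectral projection of $H$ for the interval $[\tau,R\tau)$. These intervals cover $[1/2,2N)$, so

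$$1=H_{aa}\le\frac12+\sum_\tau R\tau\,Q_\tau(a,a).$$

Hence there are one value $\tau\le N$ and a set $A_0$ of at least $\theta K/J$ positions on which $G_{aa}>\Gamma$ and $Q_\tau(a,a)\ge1/p$, where $p=2JR\tau$. Choose

$$m=\lceil C_0^2pR\rceil,\qquad\alpha=\frac{\theta\tau^2\log R}{16Jm},\qquad\Omega=\alpha DQ_\tau D.$$

For $a\in A_0$ we have $\Omega_{aa}\ge\alpha G_{aa}/p$. Together with $\Omega\preceq\alpha D^2$, this gives the first condition in (15). It also gives

$$\Omega_{aa}\ge\frac{\theta\,\Gamma\log R}{128\,C_0^2J^3R^3}.$$

Since $m\le4C_0^2JR^2N$, the second condition holds when $\Gamma=C(\theta,d)N^{3/J}$ with a large enough constant.

Because $\log N\le J\log R$ and $J^2\le\theta d/4$, the right side of (16) is at least $\theta K\log R/(4J)$. On the other hand, $Q_\tau$ has rank at most $K/\tau$, so

$$2m\operatorname{tr}(\Omega\Sigma)=2m\alpha\operatorname{tr}(Q_\tau H^{-1})\le\frac{2m\alpha K}{\tau^2}=\frac{\theta K\log R}{8J}.$$

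This contradicts (16). $\square$

The last lemma uses the idea of conditioning on a few variables to remove correlations, as in [12].

**Lemma 3.** *In Problem A, let $m\ge1$ and $0<\theta\le1$. There are a set $A'\subset A$ with $|A\setminus A'|\le\theta K$ and orthogonal random variables $\xi_a$, $a\in A'$, with $\mathbb E[\xi_a^2]\le2$, such that for every position $b$ of the sorted list,*

$$\mathbb E[\xi_ay_b]=1\{a=b\}+R(a,b),\qquad\sum_{a\in A'}R(a,b)^2\le\frac{64\log N}{\theta m}.$$

*Proof.* Let $U$ be a uniformly random subset of $A$, independent of everything else. For a set $E$ of positions and $b\notin E$, put

$$\Phi(E)=\mathbb E_U[\mathrm{KL}(E\cup U)],\qquad\bar e(b|E)=\mathbb E_U\big[e(b\,|\,(E\cup U)\setminus\{b\})\big].$$

The event $b\notin U$ has probability at least $1/2$ and is independent of $U\setminus\{b\}$. By (14), adding $b$ to $E$ therefore increases $\Phi$ by at least $m\,\bar e(b|E)/4$.

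Put $\eta=8\log N/(\theta m)$. Starting from $E=\emptyset$, keep adding any position with $\bar e(b|E)>\eta$ until none remains. Then

$$|E|\,m\eta/4\le\Phi(E)\le(|E|+K)\log N,$$

so $|E|\le\theta K$. Let $A'=A\setminus E$.

For fixed $U$ and $a\in U\setminus E$, let $d_a$ be $y_a$ minus its conditional expectation given $r$, $Y_E$ and the points at earlier positions of $U$. Put $d_a=0$ for $a\notin U$, and $\xi_a=2d_a$. Given $U$, the $d_a$ are orthogonal with second moments at most 1. Hence the $\xi_a$ are orthogonal, with $\mathbb E[\xi_a^2]\le2$.

If $b\in E$, then $\mathbb E[\xi_ay_b]=0$ for all $a$, as required. Now let $b\notin E$, fix $U$, and write $e=e(b\,|\,(E\cup U)\setminus\{b\})$. For $a\ne b$, there are two cases. If $b\in U$ and $a>b$, then $\mathbb E[d_ay_b\mid U]=0$. Otherwise $d_a$ is a function of $r$ and $Y_{(E\cup U)\setminus\{b\}}$. Bessel's inequality then gives

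$$\sum_{a\ne b}\mathbb E[d_ay_b\mid U]^2\le e.$$

If $b\in U$, we also have $0\le1-\mathbb E[d_by_b\mid U]\le e\le1$. Since $\mathbb P(b\in U)=1/2$ for $b\in A'$, averaging over $U$ and using Jensen's inequality gives $\sum_aR(a,b)^2\le8\,\bar e(b|E)\le8\eta$. $\square$
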